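# The Value of Agreement, One Example at a Time

Claude

*Autonomous unpublished manuscript*

*a simpler proof*

## Abstract

Leskes proved that learners which agree on unlabeled examples obey a generalization bound governed by the approximate intersection of their hypothesis spaces. His proof rests on two earlier generalization bounds and, through them, on concentration, symmetrization and contraction theorems. In this paper the bound is proved from first principles, with smaller constants, by one induction over the sample. The inductive step compares a maximizing hypothesis with an independent copy of itself. Leskes' second result, the convergence of AgreementBoost, also receives a short proof, which uses no second derivatives and no estimate of the step sizes.

# Chapter 1. Introduction

Suppose that several apprentices are taught to sort mushrooms from one small, labeled basket. Each may invent a rule that fits the basket by accident. If they are then sent into the forest and required to sort whatever they find in the same way, many accidental rules will have to be abandoned, although nobody has supplied another label.

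The main theorem of Leskes' thesis [1, Theorem 11] measures this effect. A second theorem [1, Theorem 21] shows that the AgreementBoost algorithm reaches correct and agreeing classifiers in the limit, whenever such classifiers exist. Both are proved here at full strength, as Theorems 6 and 9. The work also appeared as [2, 3], but all numbering and comparisons below refer to the thesis.

## 1.1 Agreement and generalization

The use of agreement goes back to the Co-Training model of Blum and Mitchell [4], whose analysis assumes conditionally independent views. Leskes needs no such assumption. He uses the unlabeled sample to confine the learners to a small class, and the labeled sample to bound the error on that class. Balcan and Blum [5] develop a general form of this two-stage plan, and we keep the plan as well.

The work lies in the uniform estimates that the two stages require. In [1] they are imported from Koltchinskii and Panchenko [6] and from Bartlett and Mendelson [7]. The shortest complete route known to us, found in textbooks such as [8], proves three separate results:

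1. the bounded differences inequality [9], by an induction based on Hoeffding's lemma;
2. the symmetrization inequality, by means of a second sample;
3. the contraction inequality of Ledoux and Talagrand [10], by another induction, in the simple form due to Meir and Zhang [11] (see also [12]).

We use only the first of these inductions. When it is run on a suitable supermartingale, the one-line comparison (2.3) below does the work of the other two results.

The ingredients have known ancestors. Replacing the examples one at a time, and letting a random sign choose between two hypotheses, are ideas from [11]. Writing the true loss as the loss of an independently chosen hypothesis is the replace-one identity of stability theory [13], a one-point relative of the second sample. Potentials with an observed past and a future made of random signs occur in online learning [14]. The contribution here is their combination into a single step.

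## 1.2 Boosting

The convergence proof in [1] bounds second derivatives from both sides, deduces that the steps become small, and then controls the distance of the coefficients from a subspace of agreeing ensembles. Six auxiliary statements prepare its two theorems.

We follow the gradient instead of the coefficients, and need none of the six. Bounding the change of the gradient by the decrease of the cost is a standard device of smooth convex optimization. Hong et al. [15] use it for block coordinate minimization when a minimizer exists. Passing to a limit of the example weights is an idea found in Collins, Schapire and Singer [16]. The distinction between finite and infinite limiting margins is central to Telgarsky's analysis of boosting [17].

# Chapter 2. The Value of Agreement

As in [1], superscripts enumerate learners and subscripts enumerate examples or steps. All functions and suprema are understood to be measurable.

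## 2.1 Preliminaries

**Definition 1.** Let $Z_1,\dots,Z_n$ be independent copies of a random example $Z$. Let $\sigma_1,\dots,\sigma_n$ be uniform signs, independent of each other and of the examples. The *Rademacher complexity* of a class $G$ of real functions is

$$R_n(G)=\mathbf E\sup_{f\in G}\Big|\frac2n\sum_{i=1}^n\sigma_i f(Z_i)\Big|.$$

**Lemma 2** (Hoeffding [18]). *If $X$ takes values in an interval of length $b$, then $\mathbf Ee^{sX}\le e^{s\mathbf EX+s^2b^2/8}$ for every real $s$.*

*Proof.* The second derivative of $\log\mathbf Ee^{sX}$ is the variance of $X$ under a reweighted distribution, and so is at most $b^2/4$. Apply Taylor's formula at $0$. □

The next lemma serves both the labeled and the unlabeled sample.

**Lemma 3.** *Let $G$ be a non-empty class of functions with values in a bounded interval $I$, and let $\phi:I\to[0,b]$ be $K$-Lipschitz. Put*

$$\mu(f)=\mathbf E\phi(f(Z)),\qquad \Delta=\sup_{f\in G}\Big[\mu(f)-\frac1n\sum_{i=1}^n\phi(f(Z_i))\Big].$$

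*Then, for any $r\ge KR_n(G)$,*

$$\mathbf Ee^{\lambda\Delta}\le\exp\Big(\lambda r+\frac{\lambda^2b^2}{8n}\Big)\qquad\text{for all }\lambda>0.\tag{2.1}$$

*Proof.* For $k=0,\dots,n$ define

$$W_k=\sup_{f\in G}\Big[\sum_{i\le k}\big(\mu(f)-\phi(f(Z_i))\big)+2K\sum_{i>k}\sigma_if(Z_i)\Big]\tag{2.2}$$

and $M_k=\mathbf E[W_k\mid Z_1,\dots,Z_k]$. Thus $M_0\le nr$ and $M_n=n\Delta$.

Let $k\ge1$. Fix all variables except $Z_k$ and $\sigma_k$, and let $A(f)$ be the sum of the terms with $i\ne k$ in (2.2). Choose $f$, depending on $Z_k$, to attain $W_k$.¹ Let $g$ have the same distribution as $f$ and be independent of $(Z_k,\sigma_k)$. Then $\mathbf EA(f)=\mathbf EA(g)$ and $\mathbf E\mu(f)=\mathbf E\mu(g)=\mathbf E\phi(g(Z_k))$, so

$$\mathbf EW_k=\mathbf E\Big[\frac{A(f)+A(g)}2+\phi(g(Z_k))-\phi(f(Z_k))\Big]\le\mathbf EW_{k-1}.\tag{2.3}$$

To see the inequality, insert in $W_{k-1}$ whichever of $f,g$ is larger at $Z_k$ when $\sigma_k=1$, and the other when $\sigma_k=-1$. The average over $\sigma_k$ is $\frac12(A(f)+A(g))+K|g(Z_k)-f(Z_k)|$, which is at least the bracket in (2.3).

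Averaging (2.3) over the variables with $i>k$ gives $\mathbf E[M_k\mid Z_1,\dots,Z_{k-1}]\le M_{k-1}$. Changing $Z_k$ changes $W_k$, and hence $M_k$, by at most $b$. Lemma 2 therefore gives, for $s>0$,

$$\mathbf E[e^{sM_k}\mid Z_1,\dots,Z_{k-1}]\le e^{sM_{k-1}+s^2b^2/8}.$$

Iterate over $k$ and set $s=\lambda/n$. □

By Markov's inequality with $\lambda=4nt/b^2$, any variable satisfying (2.1) exceeds $r+t$ with probability at most $e^{-2nt^2/b^2}$. Hence, with probability at least $1-\delta$,

$$\Delta\le r+b\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{2.4}$$

> ¹ A measurable maximizer exists when $G$ is finite. For general $G$ the same comparison can be made without choosing one. Put $q(z)=\mathbf E_\sigma\sup_h[A(h)+2K\sigma h(z)]$ and $a(z,z')=\sup_h[A(h)+\phi(h(z'))-\phi(h(z))]$. The argument after (2.3) shows that $\frac12(A(f)+A(g))+\phi(g(z))-\phi(f(z))\le q(z)$ for all $f,g,z$. Adding the instance $(g,f,z')$ and taking suprema gives $a(z,z')+a(z',z)\le q(z)+q(z')$. With $Z'$ an independent copy of $Z$, we get $\mathbf EW_k\le\mathbf Ea(Z,Z')\le\mathbf Eq(Z)=\mathbf EW_{k-1}$.

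## 2.2 Formal Settings

Let $H^1,\dots,H^L$ be classes of functions from $\mathcal X$ to $[-1,1]$, and let $P$ be a distribution on $\mathcal X\times\{-1,+1\}$. The labeled sample $S=\{(x_j,y_j)\}_{j=1}^{n_s}$ consists of independent draws from $P$. The unlabeled sample $U=\{u_j\}_{j=1}^{n_u}$ consists of independent draws from its marginal on $\mathcal X$. A *tuple* is an element $\mathbf f=(f^1,\dots,f^L)$ of $H^1\times\dots\times H^L$.

**Definition 4.**

1. The *variance* of $a\in\mathbb R^L$ is
$$V(a)=\frac1L\sum_l(a^l)^2-\Big(\frac1L\sum_la^l\Big)^2=\frac1{L^2}\sum_{k,l}\frac{(a^k-a^l)^2}2.\tag{2.5}$$
2. The *disagreement* of a tuple is $V(\mathbf f)=\mathbf EV(\mathbf f(x))$. Its disagreement on $U$ is $\hat V(\mathbf f)=\frac1{n_u}\sum_jV(\mathbf f(u_j))$.
3. The *$\nu$-intersection* $H_\nu$ is the set of functions that occur in some tuple with $V(\mathbf f)\le\nu$.
4. The *margin error* $\hat L^\theta(f)$ is the fraction of examples in $S$ with $y_jf(x_j)\le\theta$.

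In [1] the $\nu$-intersection is written as a set of tuples, but its Theorem 11 uses it as the set of their components, as we do. Note that $H_\nu$ does not depend on the samples.

**Theorem 5.** *Let $0<\delta<1$. With probability at least $1-\delta$, every tuple satisfies*

$$V(\mathbf f)\le\hat V(\mathbf f)+4\max_lR_{n_u}(H^l)+\sqrt{\frac{2\log(1/\delta)}{n_u}}.$$

*Proof.* Apply Lemma 3 to the class of differences $H^k-H^l$, with $\phi(t)=t^2/2$ on $[-2,2]$, so that $K=b=2$. By the triangle inequality this class has complexity at most $2\max_lR_{n_u}(H^l)$. Its deviation $\Delta^{kl}$ thus satisfies (2.1) with $r=4\max_lR_{n_u}(H^l)$. Since the exponential is convex, so does the average of the $L^2$ variables $\Delta^{kl}$. By (2.5) this average bounds $V(\mathbf f)-\hat V(\mathbf f)$ for every tuple, and (2.4) finishes the proof. □

We can now prove the main theorem.

**Theorem 6.** *Let $\theta>0$, $\nu>0$ and $0<\delta<1$, and suppose that*

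$$4\max_lR_{n_u}(H^l)+\sqrt{\frac{2\log(2/\delta)}{n_u}}\le\frac\nu2.$$

*Then, with probability at least $1-\delta$, every tuple with $\hat V(\mathbf f)\le\nu/2$ satisfies, for all $l$,*

$$P\big(y\ne\operatorname{sign}f^l(x)\big)\le\hat L^\theta(f^l)+\frac{R_{n_s}(H_\nu)}\theta+\sqrt{\frac{\log(2/\delta)}{2n_s}}.$$

*Proof.* By Theorem 5, outside an event of probability at most $\delta/2$, all such tuples have $V(\mathbf f)\le\nu$, so their components lie in $H_\nu$. If $H_\nu$ is empty, nothing remains to be shown.

Otherwise apply Lemma 3 to the functions $(x,y)\mapsto yf(x)$ with $f\in H_\nu$. Their complexity is $R_{n_s}(H_\nu)$, because given $S$ the products $\sigma_jy_j$ are again independent uniform signs. Take $\phi(t)=\min\{1,\max\{0,1-t/\theta\}\}$, for which $K=1/\theta$, $b=1$ and

$$\mathbf I(t\le0)\le\phi(t)\le\mathbf I(t\le\theta).$$

By (2.4), the stated bound holds for all of $H_\nu$ outside a second event of probability at most $\delta/2$. □

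## 2.3 Comparison with the original bound

Theorem 11 of [1] assumes

$$8\max_lR_{n_u}(H^l)+\sqrt{\frac{8\log(4/\delta)}{n_u}}\le\frac\nu2$$

and bounds the error of the same classifiers by

$$\hat L^\theta(f^l)+\frac{2R_{n_s}(H_\nu)}\theta+\sqrt{\frac{\log(4/\delta)}{2n_s}}.$$

Theorem 6 assumes less and concludes more, so it implies the original. (The value $\theta=0$, formally allowed in [1], gives no bound.) In the same way, Theorem 5 implies Theorem 10 of [1].

# Chapter 3. The Algorithm

AgreementBoost [1] builds ensembles $g^l$, each a finite linear combination of members of $H^l$. Write $\mathbf g=(g^1,\dots,g^L)$ and $\bar g=\frac1L\sum_lg^l$. For a parameter $\eta>0$, the cost of the ensembles is

$$F(\mathbf g)=\sum_{l=1}^L\sum_{j=1}^{n_s}er\big(-y_jg^l(x_j)\big)+\eta L\sum_{j=1}^{n_u}er\big(V(\mathbf g(u_j))\big).$$

We assume that $er:\mathbb R\to[0,\infty)$ is convex, non-decreasing, non-constant and continuously differentiable. The further conditions of [1] on $er'(0)$ and $er''$ will not be needed.

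The *edge* of $f\in H^l$ is the rate at which $F$ decreases when $g^l$ moves in the direction $f$:

$$\gamma^l(f)=\sum_{j=1}^{n_s}er'\big(-y_jg^l(x_j)\big)y_jf(x_j)+2\eta\sum_{j=1}^{n_u}er'\big(V(\mathbf g(u_j))\big)\big(\bar g(u_j)-g^l(u_j)\big)f(u_j).$$

Up to a normalizing factor common to all $f$, this is the weighted correlation with the labels and pseudo-labels used in Chapter 4 of [1]. Together with the guarantee assumed there for the learners, which involves a fixed constant $\kappa>0$, the algorithm reads as follows.

**Algorithm 1** AgreementBoost

1. Start with $g^1=\dots=g^L=0$.
2. For $t=0,1,2,\dots$, with $l$ running cyclically through $1,\dots,L$:
   - (a) Obtain from learner $l$ a hypothesis $f_t\in H^l$ with $\gamma^l(f_t)\ge\kappa\sup_{f\in H^l}|\gamma^l(f)|$.
   - (b) Replace $g^l$ by $g^l+\alpha_tf_t$, where $\alpha_t\ge0$ minimizes the resulting cost.

As in [1], step (b) presupposes that the minimum along the line is attained.

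# Chapter 4. Proof of convergence

The cost depends on the ensembles only through their margins and their deviations from the mean. We take these as coordinates.

**Definition 7.** The *state* of $\mathbf g$ is the vector $z=(m,d)$ with entries

$$m_j^l=-y_jg^l(x_j),\qquad d_j^l=g^l(u_j)-\bar g(u_j).$$

In these coordinates the cost is

$$\Phi(z)=\sum_{l,j}er(m_j^l)+\eta L\sum_jer\Big(\frac1L\sum_l(d_j^l)^2\Big),$$

which we regard as a function on all of $\mathbb R^{L(n_s+n_u)}$. Denote by $z_t$ the state before step $t$, and put $p_t=\nabla\Phi(z_t)$.

The state is linear in $\mathbf g$, so adding $f$ to $g^l$ adds a fixed vector $v^l(f)$ to it. These vectors are uniformly bounded and span the space $\mathcal E$ of all states. By the chain rule, the edge of $f\in H^l$ at step $t$ is $-\langle p_t,v^l(f)\rangle$.

The function $\Phi$ is convex, since each summand is a non-decreasing convex function of a convex function. The assumptions on $er$ give $er(x)\to\infty$ as $x\to\infty$ and $er'(x)\to0$ as $x\to-\infty$. As the cost never increases, the first limit shows that the $z_t$, together with the unit balls around them, stay in a set of the form

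$$Q=\{z:\ m_j^l\le C\text{ and }|d_j^l|\le C\text{ for all }l,j\}.$$

The second limit shows that $\nabla\Phi$ is uniformly continuous on $Q$. Let $\omega$ be its modulus of continuity there.

**Theorem 8.** *For every $l$, $\ \sup_{f\in H^l}|\langle p_t,v^l(f)\rangle|\to0$ as $t\to\infty$.*

*Proof.* Write $z_{t+1}=z_t+\alpha_tv_t$, where $v_t$ is the vector of the chosen hypothesis. The line search gives $\langle p_{t+1},v_t\rangle=0$. This holds also when $\alpha_t=0$, since the derivative at $0$ is then non-negative by (b) and non-positive by (a).

For a unit vector $e$ and $0<r\le1$, the tangent plane at $z_{t+1}$ and the mean value theorem at $z_t$ now give

$$\Phi(z_{t+1})+r\langle p_{t+1},e\rangle\le\Phi(z_t+re)\le\Phi(z_t)+r\langle p_t,e\rangle+r\omega(r).$$

Maximizing over $e$, we obtain

$$\|p_{t+1}-p_t\|\le\frac{\Phi(z_t)-\Phi(z_{t+1})}r+\omega(r).$$

The costs are non-negative and non-increasing, so they converge. Letting $t\to\infty$ and then $r\to0$ shows that $p_{t+1}-p_t\to0$.

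The edge of the chosen hypothesis equals $\langle p_{t+1}-p_t,v_t\rangle$ and therefore tends to $0$. By (a), the claim holds along the turns of learner $l$. Every step is within $L$ steps of such a turn, and over $L$ steps $p_t$ changes by $o(1)$. □

These inner products are the partial derivatives of the cost with respect to the coefficients of the hypotheses. Theorem 8 thus contains Theorem 18 of [1].

**Theorem 9.** *The cost of the ensembles built by Algorithm 1 converges to the infimum of $F$ over all ensembles.*

*Suppose in addition that $er$ is strictly increasing, and that some ensembles $\tilde g^1,\dots,\tilde g^L$ have positive margins on $S$ and coincide on $U$. Then every margin $y_jg^l(x_j)$ tends to $+\infty$ and every variance $V(\mathbf g(u_j))$ tends to $0$. In particular, the training error and the disagreement on $U$ tend to $0$.*

*Proof.* Pass to a subsequence along which each coordinate of $z_t$ has a limit in $[-\infty,C]$. Only $m$-coordinates can tend to $-\infty$. Along this subsequence $p_t$ converges to a vector $p$ that vanishes in those coordinates. By Theorem 8, $p$ is orthogonal to $\mathcal E$. For any $z\in\mathcal E$, convexity therefore gives

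$$\Phi(z_t)-\Phi(z)\le\langle p_t,z_t-z\rangle=\langle p_t-p,z_t-z\rangle.$$

A coordinate with a finite limit contributes $o(1)$ to the last expression. A coordinate $i$ with limit $-\infty$ contributes $er'(z_{t,i})(z_{t,i}-z_i)$, which is eventually non-positive. Since the whole sequence of costs is monotone, $\lim\Phi(z_t)\le\Phi(z)$. This proves the first claim.

Under the additional assumptions, the state $\tilde z$ of $\tilde{\mathbf g}$ has all $m_j^l<0$ and all $d_j^l=0$. As $c\to\infty$, each summand of $\Phi(c\tilde z)$ tends to its own infimum, which is $\inf er$ or $\eta L\,er(0)$. By the first claim, each summand of $\Phi(z_t)$ must do the same. Because $er$ is strictly increasing, this forces $m_j^l\to-\infty$ and $V(\mathbf g(u_j))\to0$. □

The second part gives Theorem 21 of [1], since correct ensembles from the intersection of the hypothesis spaces coincide on $U$.

# Chapter 5. Summary and Conclusions

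The agreement bound has been derived from Hoeffding's lemma by one induction. No generalization bound, symmetrization theorem or contraction principle is invoked. The complexity of a class of variances never has to be computed, because the variance is an average over pairs of learners and the estimate (2.1) survives averaging. Both complexity terms come out at half their original size.

The convergence of AgreementBoost follows from two uses of the tangent inequality for convex functions. The argument also shows that the cost reaches its infimum when correctness and agreement cannot be achieved together, even if no minimizer exists. Like the original proof, it gives no rate of convergence.
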